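# Exact decentralised possibilistic tracking with polynomially many Gaussian terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal filter for a target in clutter has one Gaussian term per data association. Its size is therefore exponential in the numbers of sensors and time steps, and implementations rely on lossy mixture reduction. We prove that the possibilistic Bernoulli filter escapes this growth. For any linear model, stable or not and observable or not, the noise in the observations leaves only polynomially many terms that are maximal somewhere in the state space. All the other terms can be deleted without error. For observable models with non-degenerate process noise and a birth possibility bounded away from zero, the expected number of terms is bounded uniformly in time and remains polynomial in the number of sensors. A connected network can thus recover the centralised posterior exactly, with finitely many communication steps and polynomial expected work. The degree in the number of sensors is linear in the state dimension, which is shown to be necessary. Polynomial size fails both for the probabilistic filter and for noiseless data.

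**Keywords:** Target tracking, possibility theory, decentralised fusion, data association, smoothed analysis

## 1. Introduction

When a target is observed together with false alarms, Bayesian inference has to account for every way of selecting at most one observation from each scan. The resulting growth of the posterior has been known for fifty years [2]. It is the reason why Gaussian implementations of the Bernoulli filter [3] include a pruning and merging step [4]. A sensor network compounds the difficulty, since the number of associations at a single time step is already exponential in the number of sensors.

Houssineau, Cai, Uney and Delande [1] showed that possibility theory allows information to be split across a network and fused back without loss, and applied this to the possibilistic Bernoulli filter [5]. Their exactness result concerns the unreduced posterior, in the limit of infinitely many communication steps. Their implementation prunes and merges terms, and they regard these approximations as necessary. This leaves open whether lossless decentralised tracking can actually be carried out.

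This work shows that it can. A possibilistic posterior is a maximum of Gaussian terms, so a term that lies everywhere below the others can be removed at no cost, as noted in [6]. The question is how many terms survive. For particular observations the answer is exponential, even with one sensor in dimension two. We prove that it is polynomial as soon as the observations are noisy.

Minima of quadratic functions also arise in min-plus filtering, where their number is controlled by approximate pruning [7]. The closest exact results that we know of concern quadratic optimisation with indicator variables. Bhathena et al. [8] bound the number of pieces on a bounded region, using the exponential decay of long-range influence and a margin condition. Fattahi and Gómez [9] obtain exactness with high probability by enumerating the stretches between random resets. Neither mechanism suffices here: influence need not decay, a reset of the whole network can be exponentially unlikely, and even one time step is too large to enumerate.

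Smoothed bounds on the number of Pareto optima [10, 11] are also related, but require independent random coefficients in a linear objective. In tracking, the reward for a detection is fixed and only the positions of the observations are random. Our counting argument takes the idea of an injection from Ta-Shma's proof [13] of the isolation lemma [12], and combines it with the monotonicity argument of Minty [14]. The time-uniform result is inspired by the proof that the randomly forced Burgers equation on the circle has finitely many shocks [15].

The contributions are the following:

1. The exact posterior on the whole state space is proved to have polynomially many terms in the numbers of sensors and time steps, with no stability, observability or margin condition (Theorem 1).
2. Under observability and a lower bound on the birth possibility, the bound is proved to be uniform in time while remaining polynomial in the number of sensors (Theorem 2).
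3. The fusion rule of [1] is turned into an exact, finite algorithm with polynomial expected cost (Corollary 1).
4. Lower bounds show that the use of a maximum, the noise and the dependence on the dimension are all needed (Proposition 3).

Section 2 recalls the filter and Section 3 introduces the counting principle. The main results are given in Section 4 and applied to sensor fusion in Section 5. Section 6 contains the lower bounds and Section 7 concludes. All proofs are in Appendix A.

## 2. Review of the possibilistic Bernoulli filter

### 2.1. General recursion

A *possibility function* (p.f.) is a non-negative function with supremum one. We call *term* a function $e^{-q}$ on $\mathbb R^d$, where $q$ is a convex polynomial of degree at most two that is bounded below. This includes weighted Gaussian p.f.s and positive constants. A *max-mixture* is a maximum of finitely many terms.

The target is either absent or present at a state $x\in\mathbb R^d$, and is absent at time $0$. The possibility of moving from cardinality $i$ to cardinality $j$ is $\tau_{ij}\in(0,1]$. The state at birth is described by a max-mixture p.f. $f_{\mathrm b}$ with $N_{\mathrm b}$ terms. The dynamics are described by
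$$
g(x\mid x')=\sup\{e^{-|w|^2/2}:x=Gx'+Q^{1/2}w\}.
$$
The matrix $Q$ is positive semi-definite. We assume that $GG^\top+Q$ is invertible, which ensures that the prediction of a term is a term.

At time $t$, sensor $i\in\{1,\dots,n\}$ collects a finite set $Y_t^{(i)}\subset\mathbb R^{d'}$, called a *scan*. The observation matrices $H^{(i)}$ are bounded in norm by a fixed constant, and the observation noise is normalised to have identity covariance. Let $\alpha_{\mathrm d}$ and $\beta_{\mathrm d}$ be the possibilities of detection and of detection failure, and let the false alarms be modelled as Poisson with constant intensity $\lambda$. Up to a constant factor, the likelihood of [1] is $\ell_t^{(i)}(\emptyset)=1$ and
$$
\ell_t^{(i)}(\{x\})=\beta_{\mathrm d}\max\Big\{1,\max_{y\in Y_t^{(i)}}e^{\rho-|y-H^{(i)}x|^2/2}\Big\},
\qquad \rho=\log\frac{\alpha_{\mathrm d}}{\beta_{\mathrm d}\lambda(2\pi)^{d'/2}}.
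$$
We assume $\rho>0$, since the observations have no effect otherwise, and write $\gamma=\sqrt{2\rho}$ and $\psi=-\log\beta_{\mathrm d}$.

The predicted p.f. $F_{k|k-1}$ is obtained by multiplying $F_{k-1}$ by the transition and maximising over the previous state. The centralised posterior is
$$
F_k\propto F_{k|k-1}\prod_{i=1}^n\ell_k^{(i)}.
$$
It has the form $F_k(\emptyset)=\beta_k$ and $F_k(\{x\})=\alpha_kf_k(x)$, with $f_k$ a p.f. on $\mathbb R^d$.

### 2.2. Histories

We index individual observations by $j$, so that $y_j$ is collected at time $t(j)$ with observation matrix $H_j$. An *association* $\theta$ is a set of indices with at most one element in each scan. Its part at time $t$ is denoted by $\theta_t$.

A *history* specifies the times at which the target is present, its states $z_t$ at those times, and an association supported on those times. Its *cost* is the negative logarithm of the product of its transition possibilities, plus
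$$
\sum_{t\text{ present}}\Big[n\psi+\sum_{j\in\theta_t}\big(\tfrac12|y_j-H_jz_t|^2-\rho\big)\Big].\tag{1}
$$
Unrolling the recursion shows that $-\log F_k(X)$ is, up to an additive constant, the least cost of a history ending in $X$ at time $k$. A history attaining this cost for its own terminal state is called *optimal*. Optimal histories exist because convex quadratics that are bounded below attain their minimum.

The *current track* of a history is its final uninterrupted period of presence. Fixing the birth time, birth term and association of the current track, and minimising over everything else, yields one term. The p.f. $f_k$ is the maximum of these terms.

## 3. Managing max-mixtures without loss

After removing duplicates, we call a term of a max-mixture *essential* if it is strictly larger than all the other terms at some point.

**Proposition 1.** *A max-mixture is the maximum of its essential terms, and every representation of it as a max-mixture contains them. For fixed $d$, they can be extracted from a list of $N$ terms in $O(N^{d+2})$ arithmetic operations and comparisons.*

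We refer to this extraction as *exact reduction*. The number of essential terms will be controlled through the noise in the observations. For $\kappa\ge1$, a probability density $\varphi$ on $\mathbb R^{d'}$ is said to be *$\kappa$-regular* if
$$
\int\sup_{|u|<s}\varphi(y+u)\,\mathrm dy\le1+\kappa s,\qquad 0<s\le1.\tag{2}
$$
Gaussian densities and uniform densities on convex bodies are regular, with constants that do not depend on their location.

The next result involves no notion of time. Consider $M\ge1$ observations grouped into scans. Let $A_j$ and $B_j$ be matrices that depend on $j$ only through its scan, with $\|B_j\|\le\sigma$ for some $\sigma\ge1$. An association is *viable* if, for some $\xi\in\mathbb R^D$, it is part of a minimiser $(\theta,\zeta)$ of
$$
\tfrac12|\zeta|^2+\sum_{j\in\theta}\big(\tfrac12|y_j-A_j\xi-B_j\zeta|^2-\rho\big).\tag{3}
$$
The vector $\zeta$ can have any finite dimension, and $\xi$ is not restricted to a bounded set.

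**Proposition 2.** *If the observations are independent with $\kappa$-regular densities, then the number $V$ of viable associations satisfies, for every integer $p\ge1$,*
$$
\|V\|_p:=\mathbb E[V^p]^{1/p}\le C(\kappa\sigma^2M^3)^{(2p+3)D},
$$
*where $C$ depends only on $p$, $D$, $d'$ and $\rho$.*

The idea is as follows. Given a viable association, we move the observations that it selects slightly towards its own fitted values. This barely changes the probability of the data. However, the association can be recovered from the modified data, a coarse description of $\xi$, and its choices among nearly coincident observations. Since there are only polynomially many coarse descriptions, there cannot be many viable associations on average.

## 4. Size of the exact posterior

Let $N_k$ be the number of essential terms of $f_k$. We consider the following conditions on the data:

- **A1** There is a $\sigma$-field $\mathcal F$ that determines the size of every scan, and given which the observations are independent with $\kappa$-regular densities.
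- **A2** Every moment of $|Y_t^{(i)}|$ is bounded uniformly in $t$, $i$ and $n$.

The usual simulation model, with Gaussian detection noise and uniform Poisson false alarms, satisfies both: $\mathcal F$ then contains the true trajectory and the origin of each observation. The trajectory is arbitrary, and the model used by the filter does not have to be correct.

From now on, $C$ denotes constants that may depend on $p$, on the model and on the constants in the assumptions, but not on $n$ or $k$. Let $\nu$ be the size of the largest Jordan block of $G$ with an eigenvalue of modulus one, with $\nu=1$ if there is none. Define
$$
c_p=6d(2p+3).
$$

**Theorem 1.** *Under Assumptions A1 and A2, for all integers $p,n,k\ge1$,*
$$
\|N_k\|_p\le C\,(nk^{\nu+1})^{c_p}.
$$

Three aspects of Theorem 1 deserve mention. Firstly, it concerns the whole function $f_k$, including its tails, so that the reduced posterior can be propagated indefinitely without error. Secondly, it requires no forgetting of past associations. It covers, for instance, the nearly-constant velocity model of [1], for which $\nu=2$, including the case where each sensor observes a single coordinate. Thirdly, it bounds all moments, which is what allows the expected cost of exact reduction to be controlled.

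**Remark 1.** In [1], an error shared by the sensors is handled through a conservative factorised likelihood. For linear observations, this error can instead be appended to the state, with its true value included in $\mathcal F$. Theorem 1 then applies to the exact dependent model.

To remove the dependence on time, we consider three further conditions:

- **A3** The sensors have a common observation matrix $H$, the pair $(G,H)$ is observable, and $Q$ is positive definite.
- **A4** We have $\tau_{00}=\tau_{11}=1$, $\beta_{\mathrm d}<1$ and $f_{\mathrm b}\ge w_0$ for some $w_0>0$.
- **A5** Either $\beta_{\mathrm d}^{\,n}e^\rho<\tau_{01}\tau_{10}w_0$, or, given the sizes of all earlier scans, each time step has no observations with probability at least $\pi_0^n$, for a fixed $\pi_0>0$.

The last part of A4 is met by adding a constant term, of arbitrarily small weight, to any birth model. This has no counterpart among probability densities on $\mathbb R^d$. The first alternative in A5 holds for every sufficiently large network. The second holds for every $n$ in the usual simulation model, with $\pi_0=(1-p_{\mathrm d})e^{-\lambda_{\mathrm{fa}}}$, where $p_{\mathrm d}<1$ is the probability of detection and $\lambda_{\mathrm{fa}}$ is the mean number of false alarms per scan.

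**Theorem 2.** *Under Assumptions A1–A5, for all integers $p,n\ge1$,*
$$
\sup_{k\ge1}\|N_k\|_p\le C\,n^{c_{2p}+1}.
$$

The exact filter therefore has bounded expected memory, even if the target never disappears and the association never becomes unambiguous.

**Remark 2.** The lower bound on $f_{\mathrm b}$ cannot simply be dropped. Take $d=1$, $G=Q=1$, $f_{\mathrm b}(x)=e^{-x^2/2}$ and no observations. The terms of $f_k$ are proportional to $\exp(-mn\psi-x^2/(2m))$ for $1\le m\le k$. The $m$-th one is the unique maximum when $x^2=2n\psi m^2$, so that $N_k=k$.

## 5. Exact decentralised sensor fusion

Let the sensors be the nodes of a connected undirected graph. In the method of [1], node $j$ computes
$$
F^{(j,l)}\propto\prod_i\big(F^{(i,l-1)}\big)^{\Gamma_{i,j}}\tag{4}
$$
at iteration $l$, where $\Gamma$ is a right stochastic matrix compatible with the graph. We let $\Gamma$ vary with $l$ so as to implement the standard aggregation and broadcast along a tree [17]. Fix a spanning tree whose depth is the radius $R$ of the graph, and let $n_i$ be the number of nodes in the subtree rooted at $i$.

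**Algorithm 1** (time step $k$ at node $i$, which initially holds $F_{k-1}^{1/n}$). Every prediction and product is followed by normalisation and exact reduction.

1. Predict, with the transition raised to the power $1/n$.
2. Multiply by $\ell_k^{(i)}$.
3. Multiply in turn by the p.f. received from each child, and pass the result to the parent.
4. Let $F$ be the p.f. returned by the parent or, at the root, the result of Step 3. Send $F^{n_j/n_i}$ to each child $j$ and keep $F^{1/n_i}$.

The exponents sent and kept by a node always sum to one, so each communication step is an instance of (4).

**Corollary 1.** *After $2R$ communication steps at time $k$, every node holds exactly $F_k^{1/n}$. Under A1 and A2, the expected message sizes and the expected number of arithmetic operations at time $k$ are polynomial in $n$ and $k$. Under A1–A5, they are polynomial in $n$, uniformly in $k$.*

**Remark 3.** Corollary 1 assumes exact real arithmetic, and does not assert that the messages are shorter than the raw observations. It also relies on fusion being completed at each time step. The size of the posteriors obtained by repeatedly stopping a consensus iteration early is not addressed.

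## 6. Lower bounds

**Proposition 3.**

*(i) Consider the probabilistic Bernoulli filter with Gaussian birth and with birth, survival and detection probabilities in $(0,1)$. Suppose that $G$ is invertible and that every $H^{(i)}$ is non-zero. Under A1, its exact spatial density at time $k$ almost surely requires at least $\prod_{t\le k}\prod_{i\le n}(1+|Y_t^{(i)}|)$ Gaussian components.*

*(ii) There are a model with $d=2$, $n=1$ and stable $G$, and a deterministic sequence of scans of size two, for which $N_k\ge2^k$ for all $k$.*

*(iii) For every $d$, there are a model satisfying A3 and A4, and data satisfying A1 and A2, for which $\mathbb E N_1\ge n^d/C$ for all $n\ge d$.*

Part (i) and Theorem 1 give an exponential separation between the probabilistic and possibilistic filters on the same data. Part (ii) shows that noise is needed. Part (iii) shows that the degree in $n$ has the correct order in $d$ in both theorems.

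**Remark 4.** Theorem 1 does not extend in full generality to the joint posterior of two targets. Take two targets that are known to be present and follow the model used for (ii), and two independent uniform observations on $[-1,1]$ per scan. Both assignments of each scan have the same least cost. The proof of (ii) then gives $2^k$ distinct modes almost surely.

## 7. Conclusion

Lossy mixture reduction is not needed to keep the possibilistic Bernoulli filter of polynomial size. Removing only redundant terms achieves this for any linear model, and gives bounded expected memory under observability and a lower bound on the birth possibility. Lossless decentralised tracking in clutter is therefore achievable with finite communication and polynomial expected work. The exponents obtained here are large and are not meant to predict practical running times. Finding their sharp values, and identifying conditions under which the results hold for several targets, are natural directions for further work.

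## References

[1] J. Houssineau, H. Cai, M. Uney, E. Delande, Decentralised possibilistic inference with applications to target tracking, arXiv:2209.12245.

[2] R. Singer, R. Sea, K. Housewright, Derivation and evaluation of improved tracking filters for use in dense multitarget environments, IEEE Trans. Inf. Theory 20 (1974).

[3] B. Ristic, B.-T. Vo, B.-N. Vo, A. Farina, A tutorial on Bernoulli filters: theory, implementation and applications, IEEE Trans. Signal Process. 61 (2013).

[4] D. Salmond, Mixture reduction algorithms for target tracking in clutter, Proc. SPIE 1305 (1990).

[5] B. Ristic, J. Houssineau, S. Arulampalam, Target tracking in the framework of possibility theory: the possibilistic Bernoulli filter, Inf. Fusion 62 (2020).

[6] J. Houssineau, A linear algorithm for multi-target tracking in the context of possibility theory, arXiv:1801.00571.

[7] S. Sridharan, Min-plus approaches and cluster based pruning for filtering in nonlinear systems, arXiv:1203.5289.

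[8] A. Bhathena, S. Fattahi, A. Gómez, S. Küçükyavuz, Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103.

[9] S. Fattahi, A. Gómez, Probabilistically exact convexification of mixed-integer quadratic optimization with indicators, arXiv:2611.15492.

[10] H. Röglin, S.-H. Teng, Smoothed analysis of multiobjective optimization, Proc. FOCS (2009).

[11] A. Moitra, R. O'Donnell, Pareto optimal solutions for smoothed analysts, arXiv:1011.2249.

[12] K. Mulmuley, U. Vazirani, V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).

[13] N. Ta-Shma, A simple proof of the isolation lemma, ECCC report TR15-080 (2015).

[14] G. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962).

[15] W. E, K. Khanin, A. Mazel, Ya. Sinai, Invariant measures for Burgers equation with stochastic forcing, Ann. of Math. 151 (2000).

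[16] S. Basu, R. Pollack, M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, J. ACM 43 (1996).

[17] N. Lynch, Distributed Algorithms, Morgan Kaufmann, 1996.

[18] K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971).

[19] S. Yakowitz, J. Spragins, On the identifiability of finite mixtures, Ann. Math. Statist. 39 (1968).

## Appendix A. Theory

For fixed scan sizes, the events considered below are semi-algebraic in the observations and hence measurable. We use two consequences of (2).

- Taking $s=1$ shows that $\sup\varphi$ is at most $2\kappa$ divided by the volume of the unit ball. Hence the integral of $\varphi$, or of the integrand in (2), over a ball of radius $\delta\le1$ is at most $2\kappa\delta$.
- For every $u$, we have $\int|\varphi(y+u)-\varphi(y)|\,\mathrm dy=2\int(\varphi(y+u)-\varphi(y))_+\,\mathrm dy\le2\kappa|u|$.

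### A.1. Results in Section 3

**Proof of Proposition 1.** Two distinct terms agree only on a closed nowhere dense set. Outside finitely many such sets, the maximum is attained by a unique term, which is essential. The first claim follows by continuity.

An essential term equals the mixture on a non-empty open set. Given another representation, choose a point of this set at which no two distinct terms from either representation agree. The term of the second representation that is maximal there must be the essential term.

Finally, for fixed $d$, the feasibility of $N$ quadratic inequalities in $d$ variables can be decided in $O(N^{d+1})$ operations [16]. We apply this test once per term. ∎

We now turn to Proposition 2. Vectors in $\mathbb R^{Md'}$ are split into $M$ blocks. Let $A$ and $B$ be the stacked matrices, so that $\|B\|\le\sigma\sqrt M$, and let $B_\theta$ consist of the blocks of $B$ in $\theta$. Let $K_\theta$ equal $(I+B_\theta B_\theta^\top)^{-1}$ on the blocks in $\theta$ and zero elsewhere, so that $0\preceq K_\theta\preceq I$.

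With $u=y-A\xi$, the minimum of (3) over $\zeta$ is
$$
q_\theta(u)=\tfrac12u^\top K_\theta u-\rho|\theta|.
$$
It is attained at $\zeta=B^\top r$, where $r=K_\theta u$ is the *residual*. The block $r_j$ equals $u_j-B_j\zeta$ for $j\in\theta$ and is zero otherwise. We say that $\theta$ is *optimal at $u$* if it minimises $q_\theta(u)$.

**Lemma 1.** *Let $\theta$ be optimal at $u$, with residual $r$ and $\zeta=B^\top r$.*

*(a) For $j\in\theta$, we have $|r_j|\le\gamma$ and $|u_j|\le\gamma(1+\sigma\sqrt M)$.*

*(b) If $|u_j-B_j\zeta|<\gamma$, then $\theta$ contains an index $j'$ from the scan of $j$ with $|u_j-u_{j'}|\le2|u_j-B_j\zeta|$.*

*(c) Let $\theta'$ be optimal at $u'$, with residual $r'$. If $h$ equals $u-u'$ on the blocks in $\theta\cup\theta'$ and zero elsewhere, then $(r-r')\cdot h\le|h|^2$.*

*Proof.* For the given $\zeta$, the association makes the cheapest choice in each scan, where choosing nothing costs zero. This proves $|r_j|\le\gamma$ and, with the triangle inequality, (b). Comparison with the empty association gives $|\zeta|^2\le2\rho M$, which completes (a).

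For (c), we have
$$
q_\theta(u')\le q_\theta(u)-r\cdot h+\tfrac12|h|^2,\qquad
q_{\theta'}(u)\le q_{\theta'}(u')+r'\cdot h+\tfrac12|h|^2.
$$
Add these inequalities and use $q_\theta(u)\le q_{\theta'}(u)$ and $q_{\theta'}(u')\le q_\theta(u')$. ∎

**Proof of Proposition 2.** Define
$$
\eta=\frac{c}{\kappa\sigma^2M^3},\qquad \epsilon_1=\frac{\eta^{2p+2}}{16},\qquad \epsilon=\frac{\epsilon_1}{\sqrt{Md'}},
$$
$$
s=2(\gamma+1)\eta,\qquad \delta=\frac1{2\kappa M^2},\qquad \Delta=(5+8\gamma)\sigma^2M\eta.
$$
We choose $c\le1/16$, depending only on $\gamma$, so that
$$
4\gamma\sqrt M\eta\le1,\qquad \Delta<\gamma,\qquad 2\Delta+2s\le\delta.\tag{5}
$$

*Step 1: moving the observations.* The *tag* of $(\theta,\xi)$ is obtained by rounding the coordinates of $A\xi$ down to $\epsilon\mathbb Z$ and setting the blocks outside $\theta$ to zero. Enumerate the countably many possible tags. Let $S_{\theta,a}$ be the set of $y$ for which $a$ is the first among the tags of the pairs $(\theta,\xi)$ such that $\theta$ is optimal at $y-A\xi$.

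A *label* is a sequence $\iota=(\theta_l,a_l)_{l=1}^p$. With $S_\iota=\bigcap_lS_{\theta_l,a_l}$, we have $\mathbb E V^p=\sum_\iota\mathbb P(S_\iota)$. Define the affine map
$$
T_\iota y=y-\sum_{l=1}^p\eta^lK_{\theta_l}(y-a_l).
$$
Its linear part is symmetric with eigenvalues in $[1-2\eta,1]$. It is therefore injective, with determinant at least $(1-2\eta)^{Md'}\ge e^{-d'}$.

For $y\in S_\iota$, choose $\xi_l$ such that $(\theta_l,\xi_l)$ has tag $a_l$ and $\theta_l$ is optimal at $u_l=y-A\xi_l$. Let $r_l$ be the corresponding residual. Then
$$
|K_{\theta_l}(y-a_l)-r_l|\le\epsilon_1.\tag{6}
$$
By Lemma 1(a), $T_\iota$ moves each observation by less than $s$ on $S_\iota$. Let $\varphi_j$ be the density of $y_j$ and let $\bar\varphi_j(x)=\sup_{|u|<s}\varphi_j(x+u)$. A change of variables gives
$$
\mathbb E V^p\le e^{d'}\int\mu(\tilde y)\prod_j\bar\varphi_j(\tilde y_j)\,\mathrm d\tilde y,
\qquad \mu(\tilde y)=\#\{\iota:\tilde y\in T_\iota S_\iota\}.\tag{7}
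$$

*Step 2: signatures.* Fix $\tilde y$. For every label counted by $\mu(\tilde y)$, take the preimage $y\in S_\iota$ and fix $\xi_1,\dots,\xi_p$ as above. Lemma 1(a) gives
$$
|A_j\xi_l-\tilde y_j|\le\Lambda:=\gamma(1+\sigma\sqrt M)+1,\qquad j\in\theta_l.\tag{8}
$$
Consider the inequalities $(A\xi)_\alpha\ge e$, where $\alpha$ is a scalar coordinate, $e\in\epsilon\mathbb Z$ and $|e-\tilde y_\alpha|\le\Lambda+1$. Their number $Z$ satisfies
$$
Z\le C\sigma M^2\eta^{-2p-2}\le C\eta^{-2p-3}.
$$
Group the points of $\mathbb R^D$ into *cells* according to which of these inequalities they satisfy. By the usual bound for hyperplane arrangements, there are at most $(Z+1)^D$ cells.

Call $j$ *crowded* if $|\tilde y_j-\tilde y_{j'}|\le\delta$ for some $j'\ne j$, and let $\mathcal C$ be the set of crowded indices. The *signature* of a label consists of the cells of $\xi_1,\dots,\xi_p$ and the sets $\theta_1\cap\mathcal C,\dots,\theta_p\cap\mathcal C$.

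*Step 3: the signature determines the label.* Consider two labels counted by $\mu(\tilde y)$ with the same signature, and mark the quantities related to the second one with primes. By (8), $A\xi_l$ and $A\xi_l'$ have the same rounding on the blocks in $\theta_l\cup\theta_l'$. It is therefore enough to show that $\theta_l=\theta'_l$ for every $l$.

Write $v=y-y'$ and $\chi_l=r_l-r_l'$, so that $|\chi_l|\le2\gamma\sqrt M$. Let $h_l$ equal $u_l-u_l'$ on $\theta_l\cup\theta'_l$ and zero elsewhere. The vector $h_l$ is within $\epsilon_1$ of the restriction of $v$ to these blocks, and $\chi_l$ is supported on them. Lemma 1(c) thus yields
$$
\chi_l\cdot v\le(|v|+\epsilon_1)^2+2\gamma\sqrt M\epsilon_1.
$$
Since $y$ and $y'$ have the same image $\tilde y$, (6) gives $|v-\sum_l\eta^l\chi_l|\le\epsilon_1$. Taking the inner product with $v$ and using (5), we obtain
$$
|v|^2\le\epsilon_1|v|+2\eta\big[(|v|+\epsilon_1)^2+2\gamma\sqrt M\epsilon_1\big]\le\tfrac12|v|^2+\tfrac94\epsilon_1.
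$$
Hence $|v|+\epsilon_1\le4\sqrt{\epsilon_1}=\eta^{p+1}$, and
$$
|h_l|\le\eta^{p+1}\quad\text{for all }l,\qquad \Big|\sum_l\eta^l\chi_l\Big|\le\eta^{p+1}.\tag{9}
$$

We proceed by induction on $l$. Suppose that $\theta_i=\theta_i'$ for all $i<l$. For these indices $\chi_i=K_{\theta_i}h_i$, so $|\chi_i|\le\eta^{p+1}$. Isolating the $l$-th summand in (9) gives $\eta^l|\chi_l|\le2\eta^{p+1}+4\gamma\sqrt M\eta^{l+1}$, and so
$$
|\chi_l|\le(2+4\gamma)\sqrt M\eta.
$$
Suppose that $j\in\theta_l\setminus\theta_l'$. Then $r_{l,j}=\chi_{l,j}$, and with $\zeta_l'=B^\top r'_l$ we have
$$
u'_{l,j}-B_j\zeta_l'=-h_{l,j}+\chi_{l,j}+B_jB^\top\chi_l.
$$
The norm of this vector is at most $\eta+2\sigma^2\sqrt M|\chi_l|\le\Delta<\gamma$. By Lemma 1(b), $\theta_l'$ contains an index $j'\neq j$ from the same scan such that
$$
|y'_j-y'_{j'}|=|u'_{l,j}-u'_{l,j'}|\le2\Delta.
$$
It follows that $|\tilde y_j-\tilde y_{j'}|\le2\Delta+2s\le\delta$, so $j$ is crowded. This contradicts $\theta_l\cap\mathcal C=\theta'_l\cap\mathcal C$. By symmetry, $\theta_l=\theta_l'$, which completes the induction. We conclude that
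$$
\mu(\tilde y)\le(C\eta^{-2p-3})^{Dp}\,2^{p|\mathcal C|}.\tag{10}
$$

*Step 4: few observations are crowded.* Let $\mathcal C'$ be the set of $j$ such that $|\tilde y_j-\tilde y_{j'}|\le2\delta$ for some $j'<j$. The points indexed outside $\mathcal C'$ are more than $2\delta$ apart. Each index in $\mathcal C\setminus\mathcal C'$ therefore has a $\delta$-neighbour in $\mathcal C'$, and these neighbours are distinct. Hence $|\mathcal C|\le2|\mathcal C'|$.

Integrating successively over $\tilde y_M,\dots,\tilde y_1$ gives
$$
\int4^{p|\mathcal C'|}\prod_j\bar\varphi_j(\tilde y_j)\,\mathrm d\tilde y
\le(1+\kappa s+4^{p+1}\kappa M\delta)^M\le\exp(1+2\cdot4^p).
$$
Combining this with (7) and (10) proves the proposition. ∎

### A.2. Results in Section 4

For $a\le b$, let $\Theta_{a,b}$ be the set of associations on the time window $[a,b]$ that are part of a minimiser of
$$
\tfrac12\sum_{t=a+1}^b|w_t|^2+\sum_{j\in\theta}\big(\tfrac12|y_j-H_jz_{t(j)}|^2-\rho\big),
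\qquad z_t=Gz_{t-1}+Q^{1/2}w_t,\tag{11}
$$
for some prescribed feasible endpoints $z_a$ and $z_b$. This set depends only on the observations in the window. If an optimal history is present throughout $[a,b]$, then its association on this window belongs to $\Theta_{a,b}$.

**Lemma 2.** *Under A1 and A2, with $T=b-a+1$,*
$$
\big\||\Theta_{a,b}|\big\|_p\le Cn^{c_p}T^{2(\nu+1)c_p/3}.
$$

*Proof.* Write $z_b=G^{b-a}z_a+Lw$, where $w=(w_{a+1},\dots,w_b)$. Decompose $w=w^\perp+\zeta$ orthogonally, with $\zeta\in\ker L$. Prescribing the endpoints is equivalent to prescribing $\xi=(z_a,w^\perp)$, which has dimension at most $2d$. Up to the constant $|w^\perp|^2/2$, (11) is then of the form (3). Here $B_j\zeta=H_jz_{t(j)}$, where $z$ is the path driven by $\zeta$ with $z_a=z_b=0$.

Let $\Pi$ be the spectral projector of $G$ for the eigenvalues of modulus at most one. Solving forwards from $a$ and backwards from $b$, this path satisfies
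$$
\Pi z_t=\sum_{a<s\le t}G^{t-s}\Pi Q^{1/2}\zeta_s,\qquad
(I-\Pi)z_t=-\sum_{t<s\le b}G^{t-s}(I-\Pi)Q^{1/2}\zeta_s.
$$
The negative powers are taken on the range of $I-\Pi$, where they are bounded. Since $\|G^m\Pi\|\le C(1+m)^{\nu-1}$, the Cauchy–Schwarz inequality gives $|z_t|\le CT^{\nu-1/2}|\zeta|$.

We can thus apply Proposition 2 conditionally on $\mathcal F$, with $D=2d$ and $\sigma^2=CT^{2\nu-1}$. If the window has no observations, there is only one association. By A2, the number $M$ of observations in the window satisfies $\|1+M\|_q\le C_qnT$ for every $q$, and the result follows. ∎

**Proof of Theorem 1.** Every essential term is the term of the current track of an optimal history. Hence $N_k\le N_{\mathrm b}\sum_{a=1}^k|\Theta_{a,k}|$. By Lemma 2,
$$
\|N_k\|_p\le Cn^{c_p}k^{1+2(\nu+1)c_p/3}\le C(nk^{\nu+1})^{c_p}.\qquad∎
$$

In the rest of this subsection we assume A1–A4, and write $|x|_Q^2=x^\top Q^{-1}x$ and $c_*=-\log(\tau_{01}\tau_{10}w_0)$. The *predicted cost* of a history ending at time $t$ is its cost without the summand of (1) at time $t$. Let $U_t(x)$ be the least predicted cost of a history ending at state $x$. If an optimal history is present at time $t$, its restriction to $[1,t]$ attains $U_t(z_t)$.

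**Lemma 3.** *(a) Consider a history that minimises the cost, or the predicted cost, for its terminal state. At every non-terminal time $t$ of presence,*
$$
n\psi+\tfrac12|z_{t+1}-Gz_t|_Q^2\le\rho|\theta_t|+c_*,
$$
*where the quadratic term is omitted if the target is absent at time $t+1$.*

*(b) If a history attains $U_t(x)$, then moving its terminal state to $x'$ increases its predicted cost by at most $C(\sqrt n|x-x'|+|x-x'|^2)$.*

*Proof.* For (a), declare the target absent at time $t$. This saves at least the left-hand side and loses the reward $\rho|\theta_t|$. It introduces at most one death and one birth, whose total cost is at most $c_*$.

For (b), suppose first that the target is present at time $t-1$. Part (a) gives $|x-Gz_{t-1}|_Q\le C\sqrt n$, and the claim follows by expanding the square. Otherwise, the target is born at $x$ with a birth term $e^{-q}$ such that $q\ge0$ and $q(x)\le-\log w_0$. Then $|\nabla q(x)|^2\le2\|\nabla^2q\|q(x)\le C$, and the claim follows in the same way. ∎

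The next lemma shows that an association on a long window almost determines the state at its centre. The proof uses the hole-filling technique [18].

**Lemma 4.** *Let $[a,b]$ contain at least $d$ times, and let $\theta$ be an association on $[a,b]$ with $\theta_t\ne\emptyset$ for all $t$. The function*
$$
J(z)=\sum_{t=a+1}^b|z_t-Gz_{t-1}|_Q^2+\sum_{j\in\theta}|y_j-Hz_{t(j)}|^2
$$
*has a unique minimiser $\bar z$. If $z$ minimises $J$ among the paths with the same endpoints as $z$, then, with $t_0=\lfloor(a+b)/2\rfloor$,*
$$
|z_{t_0}-\bar z_{t_0}|^2\le Ce^{-(b-a)/C}J(z).
$$

*Proof.* For an interval $I$ and a path $e$, define
$$
\mathcal E_I(e)=\sum_{t-1,t\in I}|e_t-Ge_{t-1}|_Q^2+\sum_{t\in I}|\theta_t|\,|He_t|^2.
$$
If $I$ contains exactly $d$ times, observability and $|\theta_t|\ge1$ imply
$$
\max_{t\in I}|e_t|^2\le C\mathcal E_I(e).\tag{12}
$$
Thus $J$ is strictly convex, and $J(\bar z+e)=J(\bar z)+\mathcal E_{[a,b]}(e)$. The path $e=z-\bar z$ minimises $\mathcal E_{[a,b]}$ for its endpoints, and $\mathcal E_{[a,b]}(e)\le J(z)$.

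Let $I_l=[t_0-ld,t_0+ld]$ and suppose that $I_{l+1}\subseteq[a,b]$. Comparing $e$ with the path obtained by setting it to zero on $I_l$, and then using (12), gives
$$
\mathcal E_{I_l}(e)\le C\big(|e_{t_0-ld-1}|^2+|e_{t_0+ld+1}|^2\big)\le C'\big(\mathcal E_{I_{l+1}}(e)-\mathcal E_{I_l}(e)\big).
$$
Therefore $\mathcal E_{I_l}(e)\le\frac{C'}{1+C'}\mathcal E_{I_{l+1}}(e)$. We iterate this inequality and apply (12) at the centre. If $[a,b]$ does not contain $I_1$, then (12) alone is sufficient. ∎

Call a history *admissible at time $s$* if the target is absent at that time, or if $|\theta_s|\ge2$ and $\theta_s$ is a cheapest association for the state $z_s$. Let $M_s$ be the number of observations at time $s$.

**Lemma 5.** *Fix $s<t_0$, $x\in\mathbb R^d$ and $\varepsilon>0$. Consider the event that there are two histories that end at state $x$ at time $t_0$, have predicted costs at most $U_{t_0}(x)+\varepsilon$, are admissible at time $s$, and have different associations at time $s$. Given $\mathcal F$ and the observations at all times other than $s$, its probability is at most $CM_s^2\varepsilon^{1/4}$.*

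*Proof.* Put $h=\sqrt\varepsilon$ and $\delta=\varepsilon^{1/4}$. We can assume that $M_s\ge1$, $2\delta<\gamma$ and $4\delta\le1$, since the bound is otherwise trivial.

Regard $U_{t_0}(x)$ as a function $\Phi(y)$ of the observations at time $s$. For fixed states, a scan contributes $\min\{0,\min_j(\frac12|y_j-Hz_s|^2-\rho)\}$ after minimising over its association. Hence $\Phi$ is $\gamma$-Lipschitz in each observation.

Define the residual of a history by $r_j=y_j-Hz_s$ for $j\in\theta_s$, and $r_j=0$ for the other observations at time $s$. Let $e$ be a coordinate vector. If two histories with residuals $r$ and $r'$ have predicted costs at most $\Phi(y)+\varepsilon$, then
$$
\Phi(y+he)\le\Phi(y)+\varepsilon+h\,r\cdot e+\tfrac12h^2,\qquad
\Phi(y-he)\le\Phi(y)+\varepsilon-h\,r'\cdot e+\tfrac12h^2.
$$
Adding these, and then exchanging the two histories, gives
$$
|(r-r')\cdot e|\le S_e:=3h-\frac{\Phi(y+he)-2\Phi(y)+\Phi(y-he)}h.
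$$
Taking both histories to be a minimiser shows that $S_e\ge0$ for all $y$. The first difference $\Phi(y+he)-\Phi(y)$ is bounded by $\gamma h$ in absolute value, and shifting the density by $he$ changes it by at most $2\kappa h$ in $L^1$. Hence $\mathbb E S_e\le(3+2\gamma\kappa)h$.

By Markov's inequality and a union bound, the following two properties hold outside an event of probability $CM_s^2\delta$:

- $\sum_eS_e\le\delta$, so that $|r_j-r'_j|\le\delta$ for all $j$ and all such pairs of histories;
- the observations at time $s$ are pairwise more than $4\delta$ apart.

Assume that both properties hold, and that $j\in\theta_s\setminus\theta'_s$ for two such histories that are admissible at time $s$. Then $|r_j|\le\delta$. Choose another index $j_1\in\theta_s$. If $j_1\notin\theta_s'$, then $|r_{j_1}|\le\delta$ and $|y_j-y_{j_1}|\le2\delta$, which is excluded.

Hence $j_1\in\theta_s\cap\theta'_s$, so that $|Hz_s-Hz_s'|\le\delta$ and $|y_j-Hz'_s|\le2\delta<\gamma$. Since $\theta_s'$ is a cheapest association for $z'_s$, it contains an index $j'\ne j$ from the scan of $j$ with $|y_{j'}-Hz_s'|\le2\delta$. This gives $|y_j-y_{j'}|\le4\delta$, which is also excluded. By symmetry, $\theta_s=\theta'_s$. ∎

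**Proof of Theorem 2.** We construct a random integer $m^*\ge0$ such that
$$
N_k\le N_{\mathrm b}\sum_{m=0}^{k-1}\mathbf 1\{m^*\ge m\}\,|\Theta_{k-m,k}|,\qquad
\mathbb P(m^*\ge m)\le Cn^Ce^{-m/C}.\tag{13}
$$
The theorem then follows from the Cauchy–Schwarz inequality and Lemma 2, since
$$
\|N_k\|_p\le Cn^{c_{2p}}\sum_{m\ge0}(m+1)^C\min\{1,Cn^Ce^{-m/C}\}^{1/(2p)}
\le Cn^{c_{2p}}(1+\log n)^C.
$$

*Large networks.* Suppose that the first alternative of A5 holds, that is, $n\psi>\rho+c_*$. By Lemma 3(a), an optimal history has $|\theta_t|\ge2$ at every time $t<k$ of presence. It is therefore admissible at every time $t<k$.

Let $\mathcal T$ be the set of associations of the current tracks of optimal histories that are present at time $k$. Such an association determines the birth time of the track: this is the first $t<k$ with $\theta_t\neq\emptyset$, or $k$ if there is none. Hence $N_k\le N_{\mathrm b}|\mathcal T|$.

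Let $E_m$ be the event that two elements of $\mathcal T$ differ at time $k-m$ and agree at all later times. Let $m^*$ be the largest $m$ for which $E_m$ occurs, or zero if there is none. Elements of $\mathcal T$ are determined by their restrictions to $[k-m^*,k]$. Each restriction belongs to $\Theta_{a,k}$, where $a$ is the later of $k-m^*$ and the birth time. This proves the first part of (13).

For the second part, fix $m$ with $d+3\le m<k$. Put $s=k-m$ and $t_0=s+\lfloor m/2\rfloor$. To each association in $\Theta_{s+1,k-1}$ that is non-empty at every time, assign the point $\bar z_{t_0}$ given by Lemma 4. The resulting set $\mathcal Z$ has at most $|\Theta_{s+1,k-1}|$ elements. Crucially, it does not depend on the observations at time $s$.

On $E_m$, take optimal histories corresponding to the two elements of $\mathcal T$. One of the two current tracks contains time $s$, and so has detections at every time in $[s+1,k-1]$. The other track has the same detections there. If it does not contain time $s$, then it is born at time $s+1$ and the target is absent at time $s$. In both cases, the two full histories have different associations at time $s$, and are present with a common association on $[s+1,k-1]$.

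Each residual in this window has norm at most $\gamma$. Together with Lemma 3(a), this gives $J\le Cnm$ for both paths. By Lemma 4, their states at time $t_0$ are within a distance $(Cnm\,e^{-m/C})^{1/2}$ of the same point $x\in\mathcal Z$.

Truncate both histories at time $t_0$ and move their terminal states to $x$. We apply Lemma 3(b) twice, once to bound the cost of this move and once to bound $U_{t_0}(z_{t_0})-U_{t_0}(x)$. Both predicted costs are then at most $U_{t_0}(x)+\varepsilon$, with $\varepsilon=Cnm\,e^{-m/C}$. The states and associations at time $s$ are unchanged.

Applying Lemma 5 conditionally to each point of $\mathcal Z$, and then using A2 and Lemma 2, we obtain
$$
\mathbb P(E_m)\le C\varepsilon^{1/4}\,\mathbb E\big[M_s^2\,|\Theta_{s+1,k-1}|\big]\le C(nm)^Ce^{-m/C}.
$$
Summing over all larger values of $m$ proves (13), the values $m<d+3$ being covered by the constant.

*Small networks.* If the first alternative of A5 fails, then $n\le(\rho+c_*)/\psi$ is bounded and the second alternative holds. We then use resets, in the spirit of [9]. Choose an integer $m_0$ with $m_0\psi>c_*$. An optimal history cannot be present during $m_0$ consecutive times before $k$ that have no observations, since declaring the target absent during this period would lower the cost.

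Let $m^*$ be the largest $m$ such that the current track of some optimal history is born at time $k-m$. The first part of (13) holds as in the proof of Theorem 1. If $m^*\ge m$, then each of $\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ times in $[k-m,k-1]$ contains an observation. This has probability at most $(1-\pi_0^{nm_0})^{\lfloor m/m_0\rfloor}$, which proves (13) since $n$ is bounded. ∎

### A.3. Results in Section 5

**Proof of Corollary 1.** Positive powers commute with products and suprema, so Steps 1 and 2 give a p.f. proportional to $F_{k|k-1}^{1/n}\ell_k^{(i)}$ at node $i$. After $R$ communication steps the root holds the normalised product of these functions, which is $F_k$. By induction on the depth, node $i$ receives $F_k^{n_i/n}$ within $R$ further steps and keeps $F_k^{1/n}$.

Every intermediate p.f. is proportional to $F_{k|k-1}^{\omega}\prod_i(\ell_k^{(i)})^{\omega_i}$ for some non-negative exponents. At any state $x$, its value is attained by a maximal predicted term together with a cheapest association for $x$ at time $k$. It therefore has at most
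$$
W_k=(N_{k-1}+N_{\mathrm b})\,|\Theta_{k,k}|
$$
essential terms, with $N_0=0$.

The network performs $O(n)$ predictions, products and powers, each producing at most $(W_k+M_k+1)^2$ terms before reduction. By Proposition 1, the total work is at most $Cn(W_k+M_k+1)^{2d+4}$. The claims follow from Hölder's inequality, A2, Lemma 2 and Theorem 1 or 2. ∎

### A.4. Results in Section 6

**Proof of Proposition 3.** (i) For a target born at time $1$, every association on $[1,k]$ gives a Gaussian component with positive weight. Its mean is affine in the observations. The coefficient of $y_j$ is zero if $j\notin\theta$. If $j\in\theta$, it is a non-zero Kalman gain multiplied on the left by copies of $G$ and by matrices of the form $I-KH=P^+(P^-)^{-1}$, where $P^-$ and $P^+$ are the covariances before and after an update. These matrices are invertible, so the coefficient is non-zero.

Distinct associations therefore have distinct means almost surely. Distinct Gaussian densities are linearly independent [19], so each of them appears in every representation of the posterior.

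(ii) Take
$$
G=\begin{bmatrix}0&0\\1&1/2\end{bmatrix},\qquad Q=I_2,\qquad H=\begin{bmatrix}1&0\end{bmatrix},\qquad f_{\mathrm b}(x)=e^{-|x|^2/2},
$$
with $\tau_{00}=\tau_{11}=1$, $\rho>\psi+1/4$ and $Y_t=\{-1,1\}$.

A history that is present at time $k$ pays $-\log\tau_{01}$ at least once. Apart from this, each time step costs at least $\psi-\rho+1/4<0$. Equality requires that the target be present and select an observation $y_t$, that its first coordinate be $y_t/2$, and that the noise in its second coordinate vanish. There are thus exactly $2^k$ cheapest histories, with the distinct terminal states
$$
\Big(y_k/2,\ \sum_{t<k}2^{t-k}y_t\Big).
$$
These are the maximisers of $f_k$. The maximisers of a term form an affine subspace, so each term accounts for at most one of them.

(iii) Take $G=Q=H=I_d$ and $f_{\mathrm b}=1$, with the other parameters as in A4. Let each scan consist of one independent standard Gaussian observation. At time $1$, let $O_j$ be the open ball of radius $\gamma$ centred at $y_j$, and let $\theta(x)=\{j:x\in O_j\}$. Away from the boundaries of the balls, $f_1$ coincides locally with the term of $\theta(x)$. Distinct associations give distinct terms almost surely.

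Call a set $I$ of $d$ indices *pointed* if the corresponding spheres have a common point $v_I$ such that the vectors $y_j-v_I$, $j\in I$, are linearly independent and the last coordinate vector is a combination of them with positive coefficients. Such configurations exist, and they form an open set by the implicit function theorem. Each $I$ is therefore pointed with the same probability $\pi_1>0$, which does not depend on $n$.

If $I$ is pointed, then $v_I$ is the unique lowest point of $\bigcap_{j\in I}\overline O_j$ in the last coordinate. Almost surely, no other sphere passes through $v_I$. The association $I\cup\theta(v_I)$ then equals $\theta(x)$ on a non-empty open set near $v_I$, so its term is essential.

This association determines $v_I$, as the lowest point of the intersection of its closed balls, and $v_I$ determines $I$. Hence $\mathbb E N_1\ge\pi_1\binom nd$, which completes the proof. ∎
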